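\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\TV}{\mathrm{TV}}

\title{\bf The Cost of Changing the Activation:\\ Sharp Depth Dependence in Deep Neural Variation Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nakhleh and Nowak showed that the depth-$L$ variation spaces of many common activations coincide with the ReLU space, with norm-equivalence constants that are in several cases exponential in $L$. We determine how far these constants can be improved. Our main result is a lower bound for any two activations from a broad class. If a neuron of the first kind costs $r$ to build from one layer of the second kind, then the worst-case cost of converting a unit-norm network of depth $L$, over all input dimensions, is at least $r^{L-1}$. The converted network may have any width, and $o(L)$ additional layers do not lower this exponential rate. Together with new upper bounds, this gives the optimal dimension-free constants for every activation in their comparison, either exactly or up to depth-independent factors. The exponential constants for GELU, SiLU, Mish, SELU and Leaky ReLU are unavoidable, whereas the depth dependence for ELU, CELU and softplus can be removed. We also prove a dichotomy: the distortion between an activation and the ReLU is at most linear in depth if the activation is, up to scaling and reflection, an average of shifted ReLUs, and it is at least exponential otherwise.
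\end{abstract}

\section{Introduction}

The activation function enters every layer of a deep network, and modern architectures use many alternatives to the ReLU. When complexity is measured by counting neurons, the choice matters little. A ReLU network can be approximated arbitrarily well with any of a large family of other activations, at the price of constant factors in width and depth \citep{zhang2024}. For very wide networks, however, the more informative measure is the size of the weights \citep{neyshabur2015,barron2019}. It is then natural to ask how much the weights must grow when one activation is exchanged for another.

This is a question about embeddings between function spaces. For shallow networks it was studied by \citet{heeringa2024}, and \citet{li2020} used ReLU expansions of general activations to define path-based norms. Recently, \citet{nakhleh2026} introduced depth-$L$ variation spaces $\cV_L^\sigma$ for general activations $\sigma$, extending the ReLU spaces of \citet{e2020}. For ten common activations they proved (Lemma 2.7 and Table 1) that
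\begin{equation}\label{eq:equiv}
A_{L,\sigma}\|f\|_{\cV_L^\sigma}\le \|f\|_{\cV_L^{\ReLU}}\le B_{L,\sigma}\|f\|_{\cV_L^\sigma}.
\end{equation}
Their proof rewrites each neuron separately and multiplies the resulting costs across layers. For the GELU this gives $B_{L,\sigma}=\cO(1.516^L)$, where the exponential factor is about $10^9$ at depth $50$.

There is good reason to suspect such bounds of being pessimistic. A network of unrestricted width need not imitate the network it replaces. Moreover, the depth saturation theorem of the same paper shows that a similar product collapses in one dimension: composition with a ReLU can double the shallow norm, yet any number of layers together can do no more than double it. We show that in high dimension there is no such collapse for a change of activation. Our contributions are the following.

\begin{enumerate}
\item \textbf{A lower bound for general pairs of activations.} We define the cost $r(\sigma,\tau)$ of building one $\sigma$-neuron from a layer of $\tau$-neurons, and we construct explicit networks for which this cost must be paid at every layer (Theorem~\ref{th:main}).

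\item \textbf{Optimal norm-equivalence constants.} We determine the best dimension-free constants in \eqref{eq:equiv} for all ten activations (Table~\ref{tab:main}). The known exponential bounds for GELU, SiLU, Mish, SELU and Leaky ReLU are sharp. Those for ELU, CELU, softplus and the bent identity are not, and we replace them with sharp ones.

\item \textbf{A characterization of the ReLU-like activations.} Up to scaling and reflection, only averages of shifted ReLUs have subexponential distortion $B_{L,\sigma}/A_{L,\sigma}$ (Theorem~\ref{th:dichotomy}).

\item \textbf{Trading norm for depth.} Converting a unit-norm tanh network to a ReLU network costs $\Theta(2^L)$ at equal depth. It still costs $2^{L-o(L)}$ with $o(L)$ extra layers, but only $\cO(L)$ at twice the depth (Corollary~\ref{cor:extra} and Proposition~\ref{prop:double}).
\end{enumerate}

\section{Conversion costs between deep variation spaces}

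\subsection{Activations and the spaces $\cV_L^\sigma$}

We call a Lipschitz function $\sigma:\R\to\R$ \emph{admissible} if $\sigma(0)=0$, its distributional derivative $D^2\sigma$ is a nonzero finite signed measure, and the four slopes $\sigma'(0^\pm)$, $\sigma'(\pm\infty)$ are not all zero. This includes every activation considered by \citet{nakhleh2026} except the identity and the higher powers of the ReLU. We take $\sigma'$ to be right-continuous and write
\[
\rho_\sigma:=\sup|\sigma'|,\qquad \kappa_\sigma:=\|D^2\sigma\|_{\TV},\qquad
\omega_\sigma:=\max\Big\{|\sigma'(\infty)-\sigma'(-\infty)|,\ \max_t|\sigma'(t^+)-\sigma'(t^-)|\Big\}.
\]
These are the Lipschitz constant, the total curvature, and the largest corner that can be seen by zooming out or in. Note that $\omega_\sigma\le\kappa_\sigma$.

Let $\sigma_s(t):=\sigma(st)/s$ for $s>0$, and let $\sigma_0$ and $\sigma_\infty$ be the locally uniform limits of these functions. We work on $\Omega=[-1,1]^d$ with the $\ell^1$ normalization of the first layer. The classes of \citet{nakhleh2026} are then
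\[
\cB_1^\sigma:=\{x\mapsto w^\top x+b:\ \|w\|_1\le1,\ |b|\le 1\},\qquad
\cB_{L+1}^\sigma:=\overline{\mathrm{aconv}}\,\{\sigma_s\circ f:\ s>0,\ f\in\cB_L^\sigma\},
\]
where $\overline{\mathrm{aconv}}$ is the closed absolutely convex hull in $C(\Omega)$. The norm $\|\cdot\|_{\cV_L^\sigma}$ is the gauge of $\cB_L^\sigma$. Since $\sigma_s(ct)=c\,\sigma_{sc}(t)$ for $c>0$, we have
\begin{equation}\label{eq:layer}
\|\sigma_s\circ f\|_{\cV_{L+1}^\sigma}\le\|f\|_{\cV_L^\sigma},\qquad 0\le s\le\infty .
\end{equation}
By induction, finite networks are dense in $\cB_L^\sigma$, and every function in $\cB_L^\sigma$ is bounded by $2\rho_\sigma^{L-1}$ and is $\rho_\sigma^{L-1}$-Lipschitz for the $\ell^\infty$ metric. We will also use the expansion
\begin{equation}\label{eq:expand}
\sigma_s(t)=\sigma'(-\infty)\,t+\int_\R\big[(t-u)_+-(-u)_+\big]\,d(D^2\sigma_s)(u),\qquad \|D^2\sigma_s\|_{\TV}=\kappa_\sigma .
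\end{equation}

The quantity we study is the cost of converting $\sigma$ to $\tau$ when $k\ge0$ extra layers are allowed:
\[
\Lambda_{L,k}(\sigma,\tau):=\sup_{d\ge1}\ \sup_{f\in\cB_L^\sigma}\|f\|_{\cV_{L+k}^\tau}.
\]
The inner supremum is nondecreasing in $d$, as one sees by setting unused coordinates to zero. Thus $\Lambda_{L,k}$ is also its limit in high dimension. The best constants for which \eqref{eq:equiv} holds in every dimension are
\[
A^*_{L,\sigma}:=1/\Lambda_{L,0}(\ReLU,\sigma),\qquad B^*_{L,\sigma}:=\Lambda_{L,0}(\sigma,\ReLU).
\]

\subsection{The cost of replacing a single neuron}

For admissible $\sigma$ and $\tau$, define
\begin{equation}\label{eq:r}
r(\sigma,\tau):=\sup\Big\{\int\Psi\,d(D^2\sigma):\ \Psi\in C_c^\infty(\R),\ \Big|\int\Psi(ct+b)\,d(D^2\tau)(t)\Big|\le1\ \text{ for all } c\ne0,\ b\in\R\Big\}.
\end{equation}
By the bipolar theorem, this is the least budget $\sum_q|v_q|$ with which sums $\sum_qv_q\tau_{s_q}(\pm t+b_q)$ can approximate $\sigma$, in the sense that their second derivatives approximate $D^2\sigma$ as distributions. It is therefore the cost of one $\sigma$-neuron in terms of $\tau$-neurons when affine corrections are free. Our proofs use only the formula \eqref{eq:r} and the following estimates.

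\begin{lemma}\label{lem:r}
For admissible $\sigma$ and $\tau$, we have $r(\sigma,\tau)\ge\kappa_\sigma/\kappa_\tau$ and $r(\ReLU,\tau)\ge1/\omega_\tau$, where $1/0=\infty$.
\end{lemma}

The proof is in Appendix~\ref{app:r}.

\section{Conversion costs multiply across layers}

Our main result says that the single-neuron cost is incurred once for each of the $L-1$ hidden layers.

\begin{theorem}\label{th:main}
Let $\sigma$ and $\tau$ be admissible. For every $0<r<r(\sigma,\tau)$ there is a constant $K\ge1$, depending only on $r$, $\sigma$ and $\tau$, such that
\begin{equation}\label{eq:main}
\Lambda_{L,k}(\sigma,\tau)\ \ge\ \frac{r^{L-1}}{K^k\binom{L+k}{k}}\qquad\text{for all } L\ge2,\ k\ge0 .
\end{equation}
In particular, $\Lambda_{L,0}(\sigma,\tau)\ge r(\sigma,\tau)^{L-1}$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The $L$th root of the denominator in \eqref{eq:main} tends to one as $k/L\to0$, which gives the following consequence.

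\begin{corollary}\label{cor:extra}
If $k=o(L)$, then $\liminf_{L\to\infty}\Lambda_{L,k}(\sigma,\tau)^{1/L}\ge r(\sigma,\tau)$. If $r(\sigma,\tau)>1$, then there is a $c>0$ such that $\Lambda_{L,k}(\sigma,\tau)\ge e^{cL}$ for all large $L$ and all $k\le cL$.
\end{corollary}

\begin{remark}
Neither activation has to be the ReLU. For example, the GELU has $\kappa_\sigma\approx1.52$ and the SiLU has $\kappa_\sigma\approx1.40$. By Lemma~\ref{lem:r}, converting GELU networks to SiLU networks is exponentially expensive, although the two activations have very similar graphs.
\end{remark}

The functions that prove the theorem are explicit. Starting from $H_0(x):=x$ on $\R$, let
\begin{equation}\label{eq:H}
H_{j+1}(x_0,x_1,\dots,x_m):=\eta H_j(x_0)+\frac1m\sum_{a=1}^m\sigma_{1/\epsilon_{j+1}}\big(H_j(x_a)\big),
\end{equation}
where $x_0,\dots,x_m$ are disjoint blocks of variables. We take $\eta$ small, $m$ large, and $\epsilon_1\gg\epsilon_2\gg\cdots$. Then $H_{L-1}$ has $\cV_L^\sigma$ norm at most $1+\cO_L(\eta)$.

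The idea of the proof is as follows. The function $\sigma_{1/\epsilon}\circ H_j$ bends in a thin neighborhood of the surface $\{H_j=0\}$. A neuron of a competing network can bend there only if its preactivation is nearly constant along the surface, which forces its gradient to be nearly parallel to $\nabla H_j$. At a random point of the surface, $\nabla H_j$ involves $m$ independent values of $\sigma'$. To match them, the competitor must reproduce $\sigma$ across each of the $m$ surfaces $\{H_{j-1}=0\}$. This costs a factor of $r$ and returns us to the same problem one level down. The main difficulty is to avoid losing a constant factor at each level, since a neuron may follow only part of the surface and may mix different blocks. We handle this with a concentration argument.

Some of these ideas have precedents. The fact that the switching surface of a ReLU neuron records the layers below it underlies identifiability results \citep{rolnick2020,grillo2026}. Restricting the input until a layer becomes affine is used in the width lower bounds of \citet{safran2024} and \citet{safran2026}. A separation in norm between ReLU networks of different depths appears in \citet{yz2026}. These works keep the activation fixed. We are not aware of earlier lower bounds on the constants in \eqref{eq:equiv}, other than those which follow from Lipschitz constants or from univariate examples such as the sawtooth of \citet{telgarsky2016}.

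\section{Optimal comparison with the ReLU spaces}

\subsection{The optimal constants}

Theorem~\ref{th:main} and Lemma~\ref{lem:r} show that every admissible activation satisfies
\begin{equation}\label{eq:AB}
A^*_{L,\sigma}\le\omega_\sigma^{L-1},\qquad B^*_{L,\sigma}\ge\kappa_\sigma^{L-1}.
\end{equation}
The next proposition gives bounds in the opposite direction.

\begin{proposition}\label{prop:upper}
Let $\sigma$ be admissible and $L\ge2$.
\begin{enumerate}
\item[(i)] If $0\le\sigma'(-\infty)<\sigma'(\infty)$, then $A^*_{L,\sigma}\ge(\sigma'(\infty)-\sigma'(-\infty))^{L-1}$.
\item[(ii)] If $\sigma'(-\infty)=0$, then $B^*_{L,\sigma}\le\kappa_\sigma^{L-1}\big(1+4\sum_{l=0}^{L-2}(\rho_\sigma/\kappa_\sigma)^l\big)$.
\item[(iii)] If $\sigma$ is convex and nondecreasing, and $D^2\sigma$ has a nondecreasing density on $(-\infty,0)$, then $B^*_{L,\sigma}\le6\rho_\sigma^{L-1}$.
\end{enumerate}
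\end{proposition}

The proof is in Appendix~\ref{app:upper}. Parts (i) and (ii) are the Leaky ReLU and GELU arguments of \citet{nakhleh2026}, stated for more activations. Part (iii) is new. The factors of $L$ in their bounds come from the biases introduced at each layer. We pay for these biases with the amount by which the activation shrinks the range of the function, so that their costs telescope.

\begin{theorem}\label{th:table}
For all $L\ge2$, the optimal constants $A^*_{L,\sigma}$ and $B^*_{L,\sigma}$ are as listed in Table~\ref{tab:main}.
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|cc|cc}
\hline
 & \multicolumn{2}{c|}{\citet{nakhleh2026}} & \multicolumn{2}{c}{Optimal}\\
\textbf{Activation} & $A_{L,\sigma}$ & $B_{L,\sigma}$ & $A^*_{L,\sigma}$ & $B^*_{L,\sigma}$\\
\hline
Leaky ReLU ($0<\alpha<1$) & $(1-\alpha)^{L-1}$ & constant & $(1-\alpha)^{L-1}$ & $\Theta(1)$\\
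GELU ($\kappa_\sigma\approx1.52$) & $1$ & $\cO(\kappa_\sigma^L)$ & $1$ & $\Theta(\kappa_\sigma^L)$\\
SiLU, Mish ($\kappa_\sigma\approx1.40$) & $1$ & $\cO(\kappa_\sigma^L)$ & $1$ & $\Theta(\kappa_\sigma^L)$\\
SELU ($\kappa_\sigma\approx2.47$) & $\lambda^{L-1}$ & $\cO(\kappa_\sigma^L)$ & $\lambda^{L-1}$ & $\Theta(\kappa_\sigma^L)$\\
ELU, CELU, centered softplus & $1$ & $\cO(L)$ & $1$ & $\Theta(1)$\\
Bent identity & $(2/3)^{L-1}$ & $\cO(L(3/2)^L)$ & $1$ & $\Theta((3/2)^L)$\\
Absolute value & constant & $\cO(2^L)$ & $\Theta(1)$ & $2^{L-1}$\\
Tanh, arctan, softsign & -- & -- & $0$ & $\Theta(2^L)$\\
\hline
\end{tabular}
\caption{Dimension-free constants in \eqref{eq:equiv}. The activations are as defined in Table 2 of \citet{nakhleh2026}, with $0<\alpha\le1$ for the ELU and $\lambda\approx1.05$, $\alpha\approx1.67$ for the SELU. The constants hidden by $\Theta$ depend only on $\sigma$.}
\label{tab:main}
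\end{table}

The proof is in Appendix~\ref{app:table}. The rates $\kappa_\sigma$ are not explained by the growth of Lipschitz constants. The GELU has $\rho_\sigma\approx1.13$, and every function in the tanh ball is $1$-Lipschitz.

\subsection{Which activations are equivalent to the ReLU at large depth?}

Multiplying $\sigma$ by $c>0$ multiplies both $A^*_{L,\sigma}$ and $B^*_{L,\sigma}$ by $c^{L-1}$. The \emph{distortion} $B^*_{L,\sigma}/A^*_{L,\sigma}$ is therefore unaffected by rescaling and depends only on the shape of the nonlinearity.

\begin{theorem}\label{th:dichotomy}
Let $\sigma$ be admissible. If $\sigma'$ is monotone and tends to zero at $-\infty$ or at $+\infty$, then $B^*_{L,\sigma}/A^*_{L,\sigma}\le4L-3$ for all $L\ge2$. Otherwise there is a $q>1$ such that $B^*_{L,\sigma}/A^*_{L,\sigma}\ge q^{L-1}$ for all $L\ge2$.
\end{theorem}

The proof is in Appendix~\ref{app:table}. By \eqref{eq:expand}, the first case consists of the averages of centered, shifted ReLUs, up to scaling and reflection. It includes the softplus and the ELU. It excludes the GELU, because of its small dip below zero, and it excludes the Leaky ReLU, however small the leak.

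\subsection{Trading norm for depth}

Corollary~\ref{cor:extra} shows that a number of extra layers proportional to $L$ is needed to go below the rate $r(\sigma,\tau)$. Such a number can also be sufficient. Let
\[
J_\sigma:=\tfrac12\big(|\sigma'(-\infty)|+\kappa_\sigma+|\sigma'(\infty)|\big).
\]

\begin{proposition}\label{prop:double}
Every admissible $\sigma$ satisfies $\Lambda_{L,L-1}(\sigma,\ReLU)\le10L\,J_\sigma^{L-1}$.
\end{proposition}

The proof is in Appendix~\ref{app:double}. For tanh we have $J_\sigma=1$, so doubling the depth reduces the cost from $\Theta(2^L)$ to $\cO(L)$. For the GELU we have $J_\sigma\approx1.26$.

\begin{remark}\label{rem:uni}
When $d=1$, Theorem 4.3 of \citet{nakhleh2026} states that $\cB_2^{\ReLU}\subset\cB_L^{\ReLU}\subset2\cB_2^{\ReLU}$ for all $L\ge2$. With Proposition~\ref{prop:double}, this gives $\cB_L^\sigma\subset20L\,J_\sigma^{L-1}\cB_L^{\ReLU}$ in one dimension. For GELU, SiLU, Mish, SELU and the sigmoids we have $J_\sigma<\kappa_\sigma$, so no univariate example attains the rates in Table~\ref{tab:main}.
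\end{remark}

\section{Conclusion, discussion, and open problems}

We have determined the depth dependence of the norm equivalences of \citet{nakhleh2026}. Most activations in their comparison generate the ReLU space at each depth and yet have unit balls whose distortion from the ReLU ball grows exponentially with depth. This cannot be repaired by rescaling, by widening the network, or by adding a few layers. Two questions remain open.

\subsection{Fixed input dimension}

Our lower bounds concern constants that hold in every dimension. The function $H_{L-1}$ has $(m+1)^{L-1}$ inputs, where $m$ itself grows with $L$, and Remark~\ref{rem:uni} shows that some condition on $d$ is necessary. We do not know the optimal rates for a fixed $d\ge2$. Our proof also uses the additivity of the $\ell^1$ norm over blocks of inputs, and we have not treated other normalizations of the first layer.

\subsection{The full tradeoff between norm and depth}

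For tanh and ReLU, the exponential rate of $\Lambda_{L,k}$ is $2$ when $k=o(L)$ and $1$ when $k=L-1$. It would be interesting to find the rate for $k=cL$ with $0<c<1$, and in particular to decide whether the depth must be doubled to reach subexponential cost.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:r}}\label{app:r}

\begin{proof}
Every $\Psi$ with $\|\Psi\|_\infty\le1/\kappa_\tau$ is feasible in \eqref{eq:r}. This gives the first bound.

For the second, let $\mu:=D^2\tau$. Fix $\delta>0$ and an even $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le\chi(0)=1$. Set $G(\ell,y):=\int\chi((t-y)/\ell)\,d\mu(t)$. We have $|G(\ell,y)|\le\sup_z|\mu|((z-\ell,z+\ell))$, which tends to the largest atom of $|\mu|$ as $\ell\downarrow0$. We also have
\[
|G(\ell,y)-\chi(y/\ell)\mu(\R)|\le\int\min\{1,\|\chi'\|_\infty|t|/\ell\}\,d|\mu|(t)\to0\qquad\text{as }\ell\to\infty .
\]
Hence there are $0<\ell_-<\ell_+$ such that $|G(\ell,y)|\le\omega_\tau+\delta$ for all $y$ and all $\ell\notin(\ell_-,\ell_+)$.

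Now let $\Psi(t):=\frac1N\sum_{n=1}^N\chi((\ell_-/\ell_+)^nt)$. For any $c\neq0$ and $b$, the integral $\int\Psi(ct+b)\,d\mu(t)$ is an average of $N$ values of $G$, at most one of which has $\ell\in(\ell_-,\ell_+)$. Its magnitude is thus at most $\omega_\tau+\delta+\kappa_\tau/N$. Since $\int\Psi\,d(D^2\ReLU)=\Psi(0)=1$, the bound follows by letting $N\to\infty$ and $\delta\downarrow0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

We use two standard facts. The first is the chain rule for Lipschitz functions $\phi$ and $u$ of one variable: $(\phi\circ u)'=\phi'(u)u'$ almost everywhere, for any Borel version of $\phi'$ \citep{serrin1969}. The second is the Efron--Stein inequality in bounded-difference form: if a function of independent variables changes by at most $c_a$ when the $a$th variable is changed, then its variance is at most $\frac14\sum_ac_a^2$ \citep[Corollary 3.2]{boucheron2013}.

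\paragraph{The test function.}
Write $\rho:=\rho_\tau$ and $\kappa:=\kappa_\tau$. Choose $\Psi$ feasible in \eqref{eq:r} with $\int\Psi\,d(D^2\sigma)=r$, and choose $R\ge1$ such that $\Psi$ is supported in $(-R,R)$. Let $\psi:=-2R\Psi'$. For $t$ uniform on $[-R,R]$, integration by parts gives
\begin{equation}\label{eq:psi}
\E\,\psi(t)=0,\qquad \E[\psi(t)\sigma'(t)]=r,\qquad \big|\E[\psi(t)\tau'(ct+b)]\big|\le1\quad\text{for all } b,c\in\R .
\end{equation}
Set $K_0:=\rho R\|\psi'\|_\infty\ge\rho\|\psi\|_\infty$ and $K:=\max\{1,\rho,\kappa,\kappa K_0\}$.

Fix $L$, $k$ and $0<\eta\le1$, and let $i_*:=L+k-1$. Below, $C$ denotes a constant that may change from line to line and depends only on $\sigma,\tau,\psi,R,L,k,\eta$.

\paragraph{Trees.}
A \emph{tree of height $0$} on $\R^n$ is an affine function $g(x)=w^\top x+b$, with \emph{weight} $|g|:=\|w\|_1$. A \emph{tree of height $i+1$} is a finite expression
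\begin{equation}\label{eq:tree}
h=b+\sum_qv_q\,\tau_{s_q}\circ g_q,\qquad |h|:=\sum_q|v_q|\,|g_q|,
\end{equation}
where the $g_q$ are trees of height $i$. Biases are unrestricted. Let $\cT_i$ be the set of trees of height $i$ and weight at most one. Every function in $\cB_{i+1}^\tau$ is a uniform limit on $\Omega$ of elements of $\cT_i$. We consider only heights $i\le i_*$.

The \emph{formal derivative} of a tree in a direction $e\in\R^n$ is the one computed by backpropagation \citep[cf.][]{bolte2021}. It is $\partial_eg:=w^\top e$ at height $0$, and
\[
\partial_eh(x):=\sum_qv_q\,\tau_{s_q}'(g_q(x))\,\partial_eg_q(x)
\]
for \eqref{eq:tree}. It is defined at every $x$, is linear in $e$, and is bounded by $\rho^i\|e\|_\infty$ times the weight at height $i$. By the chain rule, it gives the true derivative almost everywhere along any Lipschitz curve.

When the variables are split into blocks, $|g|_a$ denotes the weight obtained by counting only the entries of the vectors $w$ that lie in block $a$. Thus $\sum_a|g|_a=|g|$. Freezing all other blocks gives a tree of weight $|g|_a$ with the same formal derivatives within block $a$.

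In \eqref{eq:tree} we may assume that every $|g_q|=1$. Indeed, we can absorb terms of weight zero into $b$ and write $\tau_s\circ g=|g|\,\tau_{s|g|}\circ(g/|g|)$ for the others. This preserves values, formal derivatives and block weights.

For a function $u$ on $[-R,R]$, let $V(u):=\|u'\|_\infty+\|D^2u\|_{\TV}$. We write $|U|$ for the Lebesgue measure of a Borel set $U\subset\R$.

\begin{lemma}\label{lem:curve}
(a) Suppose that each coordinate of a curve $\xi:[-R,R]\to\R^n$ is a difference of two convex functions whose Lipschitz constants sum to at most $M$. Then $V(g\circ\xi)\le CM$ for all $g\in\cT_i$.

(b) For every Lipschitz $u$ with $V(u)<\infty$ and every Borel $U$, we have $\int_{-R}^R|u'|\,\one_U(u)\le\sqrt{4R\,V(u)\,|U|}$.
\end{lemma}

\begin{proof}
(a) If $u=u_1-u_2$ with $u_1,u_2$ convex, then $(u-c)_+=\max\{u_1,u_2+c\}-(u_2+c)$ is again a difference of convex functions \citep[cf.][]{hartman1959}, and the sum of the Lipschitz constants at most doubles. By \eqref{eq:expand}, composition with $\tau_s$ multiplies this sum by at most $\rho+2\kappa$. The sum for $g\circ\xi$ is therefore at most $(\rho+2\kappa)^iM$, and $V$ is at most three times the sum.

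(b) Let $\phi(y):=\int_{-\infty}^y\one_U$, so that $0\le\phi\le|U|$. Integration by parts gives $\int(u')^2\one_U(u)=\int u'\,(\phi\circ u)'\le2|U|V(u)$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

\paragraph{Probes.}
A \emph{probe} $(\nu,e)$ consists of a probability measure $\nu$ with compact support in $(-1,1)^n$ and a vector $e\in\R^n$ with $\|e\|_\infty\le\eta^{-(L-1)}$. Define
\[
\gamma_i(\delta):=\sup_{g\in\cT_i,\ |U|\le\delta}\ \E_{x\sim\nu}\big[|\partial_eg(x)|\,\one_U(g(x))\big],\qquad
\gamma_i:=\lim_{\delta\downarrow0}\gamma_i(\delta),\qquad
\Gamma_i:=\kappa\sum_{l<i}\rho^{i-1-l}\gamma_l .
\]
Informally, $\gamma_i$ measures how steep a tree of height $i$ can be in the direction $e$ while remaining nearly constant on a substantial part of the support of $\nu$. The next lemma shows that these numbers control how much a network can bend near that support.

Fix $m\ge0$, let $x=(x_0,\dots,x_m)\sim\nu^{\otimes(m+1)}$, and put
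\[
x^z:=(x_a+\epsilon z_ae)_{a=0}^m,\qquad z\in[-R_1,R_1]^{m+1},\qquad R_1:=R\max\{1,\rho_\sigma/\eta\}.
\]
For trees on $(\R^n)^{m+1}$, write $\partial_a$ for the formal derivative in the direction $e$ within block $a$, so that $|\partial_ag|\le C|g|_a$. Let $C_1:=\max\{1,\rho\}^{i_*}R_1\eta^{-(L-1)}$. Every $g\in\cT_i$ satisfies $|g(x^z)-g(x)|\le C_1\epsilon$ and $R\,|\partial_ag|\le C_1$. We say that $(g,s)$ is \emph{active} at $x$ if
\[
|D^2\tau_s|\big([\,g(x)-2C_1\epsilon,\ g(x)+2C_1\epsilon\,]\big)>\sqrt\epsilon .
\]
Otherwise $\tau_s'$ varies by at most $\sqrt\epsilon$ on this interval. In what follows, $o(1)$ denotes a quantity that tends to zero as $\epsilon\downarrow0$ with $m$ and the probe fixed, uniformly over trees and scales $s$.

\begin{lemma}\label{lem:linear}
Let $g\in\cT_i$ be a tree on $(\R^n)^{m+1}$.

(a) For all $s>0$, we have $\E\sum_a|\partial_ag(x)|\,\one\{(g,s)\text{ is active at }x\}\le\gamma_i+o(1)$.

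(b) There are Borel functions $\Delta_a^g(x)\ge\sup_z|\partial_ag(x^z)-\partial_ag(x)|$ such that $\E\sum_a\Delta_a^g(x)\le\Gamma_i+o(1)$.
\end{lemma}

\begin{proof}
(a) The function $y\mapsto|D^2\tau_s|([y-2C_1\epsilon,y+2C_1\epsilon])$ has integral $4C_1\kappa\epsilon$. Activity therefore means that $g(x)\in U$, for a set $U$ with $|U|\le C\sqrt\epsilon$. A block with $|g|_a<\epsilon^{1/4}$ contributes at most $C\epsilon^{1/4}$. For any other block, condition on the remaining blocks and divide the resulting tree by $|g|_a$. This shows that the block contributes at most $|g|_a\,\gamma_i(C\epsilon^{1/4})$. Summing over $a$ proves (a).

(b) At height $0$, take $\Delta_a^g=0$. For $h$ as in \eqref{eq:tree}, take
\[
\Delta_a^h(x):=\sum_q|v_q|\Big(\rho\,\Delta_a^{g_q}(x)+|\partial_ag_q(x)|\big(\kappa\,\one\{(g_q,s_q)\text{ is active at }x\}+\sqrt\epsilon\big)\Big).
\]
The first term bounds the effect of the change in $\partial_ag_q$, and the second bounds the effect of the change in $\tau_{s_q}'(g_q)$. The estimate on the expectation follows by induction from (a) and the identity $\Gamma_{i+1}=\rho\Gamma_i+\kappa\gamma_i$.
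\end{proof}

\paragraph{One level of the construction.}
Let $(\nu,e)$ be a probe with $\|e\|_\infty\le\eta^{-(L-2)}$, and let $m\ge1$. Draw $t_1,\dots,t_m$ uniformly from $[-R,R]$, independently of each other and of $x$. Set
\begin{equation}\label{eq:lift}
t_0:=-\frac1{\eta m}\sum_{a=1}^m\sigma(t_a),\qquad X:=x^{(t_0,t_1,\dots,t_m)},\qquad e':=(e/\eta,0,\dots,0),
\end{equation}
and let $\nu'$ be the law of $X$. For small $\epsilon$, the pair $(\nu',e')$ is a probe. We denote its quantities by $\gamma_i'$.

\begin{lemma}\label{lem:step}
For $0\le i\le i_*$, we have $r\,\gamma_i'\le\sum_{l<i}K^{i-1-l}\gamma_l+Cm^{-1/36}+o(1)$.
\end{lemma}

\begin{proof}
Let $\theta:=m^{-1/18}$. For a tree $g$ of weight at most one and fixed $x$, view $g(X)/\epsilon$ as a function of $t=(t_1,\dots,t_m)$. On each line in the direction of $t_a$, its derivative is almost everywhere
\begin{equation}\label{eq:Da}
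D_ag:=\partial_ag(X)-\frac{\sigma'(t_a)}{\eta m}\,\partial_0g(X),\qquad |D_ag|\le C(|g|_a+1/m).
\end{equation}
By \eqref{eq:expand}, $\sigma$ is a difference of Lipschitz convex functions. Lemma~\ref{lem:curve}(a) therefore shows that the restriction of $g(X)/\epsilon$ to each such line has $V\le C$.

Fix $h\in\cT_i$. The set $I:=\{1\le a\le m:\ |h|_a\le\theta^{17}\}$ omits at most $\theta^{-17}=\theta m$ indices. Define
\[
Q:=\partial_{e'}h(X)=\partial_0h(X)/\eta,\qquad Z:=\sum_{a\in I}\psi(t_a)\,\partial_ah(X).
\]

\emph{Step 1: reduction to $\E|Z|$.} By \eqref{eq:Da},
\[
Z=Q\cdot\frac1m\sum_{a\in I}\psi(t_a)\sigma'(t_a)+\sum_{a\in I}\psi(t_a)D_ah .
\]
Here $|Q|\le C$. By \eqref{eq:psi} and independence, the factor multiplying $Q$ is within $C(m^{-1/2}+\theta)\le C\theta$ of $r$ in $L^1$. Lemma~\ref{lem:curve}(b) gives $\E[|D_ah|\,\one_U(h(X))]\le C\sqrt{|U|/\epsilon}$. Therefore
\begin{equation}\label{eq:step1}
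r\,\E\big[|Q|\,\one_U(h(X))\big]\le\E|Z|+C\theta+Cm\sqrt{|U|/\epsilon}.
\end{equation}
The last term vanishes in the limit $|U|\to0$ that defines $\gamma_i'$, since $\epsilon$ is fixed in that limit. It remains to bound $\E|Z|$ uniformly in $h$.

If $i=0$, the $\partial_ah$ are constants, so $\E Z^2\le C\sum_{a\in I}|h|_a^2\le C\theta^{17}$ and we are done. Otherwise write $h=b+\sum_qv_qF_q$, where $F_q=\tau_{s_q}\circ g_q$, $|g_q|=1$ and $\sum_q|v_q|\le1$. In Steps 2 to 5 we hold $x$ fixed and write $\E_t$ for the expectation over $t$. Let $c_{q,a}:=\partial_ag_q(x)$ and $\Delta_{q,a}:=\Delta_a^{g_q}(x)$, and let $\chi_q$ be the indicator that $(g_q,s_q)$ is active at $x$. Define
\[
S_q:=\{a\in I:\ |g_q|_a>\theta\},\qquad T_q:=\{1\le a\le m:\ |g_q|_a>\theta^8\}.
\]
Then $S_q\subset T_q$, and $S_q$ has at most $1/\theta$ elements.

\emph{Step 2: blocks of small weight.} Since $\partial_aF_q=\tau_{s_q}'(g_q)\,\partial_ag_q$, and the first factor does not depend on $a$,
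\begin{equation}\label{eq:step2}
\E_t\Big|\sum_{a\in I\setminus S_q}\psi(t_a)\partial_aF_q(X)\Big|
\le\rho\,\E_t\Big|\sum_{a\in I\setminus S_q}\psi(t_a)c_{q,a}\Big|+K_0\sum_{a\in I\setminus S_q}\Delta_{q,a}
\le C\sqrt\theta+K_0\sum_{a\in I\setminus S_q}\Delta_{q,a}.
\end{equation}
The last inequality uses $\E\,\psi(t_a)=0$ and $\sum_{a\in I\setminus S_q}c_{q,a}^2\le C\theta$.

\emph{Step 3: each neuron depends essentially on few blocks.} Let $\Phi_q:=F_q(X)/\epsilon$, and let $\bar\Phi_q$ be its average over the variables $t_a$ with $a\notin T_q$. By \eqref{eq:Da} and the Efron--Stein inequality,
\[
\E_t(\Phi_q-\bar\Phi_q)^2\le C\sum_{a\notin T_q}(|g_q|_a+1/m)^2\le C\theta^8 .
\]
For $a\in S_q$, let $\bar D_{q,a}$ be the same average of $D_aF_q$. It is the derivative of $\bar\Phi_q$ in $t_a$. As a function of $t_a$, the difference $\Phi_q-\bar\Phi_q$ has $V\le C$. Applying Lemma~\ref{lem:curve}(b) with $U=[-\theta^3,\theta^3]$, and then Chebyshev's inequality, we get
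\[
\E_t|D_aF_q-\bar D_{q,a}|\le C\theta^{3/2}+C\,\mathbb{P}_t\big(|\Phi_q-\bar\Phi_q|>\theta^3\big)\le C\theta^{3/2}.
\]
Also, $|\partial_aF_q(X)-D_aF_q|\le C/m$. Hence $Y_q:=\sum_{a\in S_q}\psi(t_a)\bar D_{q,a}$ satisfies
\begin{equation}\label{eq:step3}
\E_t\Big|\sum_{a\in S_q}\psi(t_a)\partial_aF_q(X)-Y_q\Big|\le C\sqrt\theta .
\end{equation}

\emph{Step 4: concentration.} Let $Y:=\sum_qv_qY_q$, and let $\bar Y$ be its average over the variables $t_a$ with $a\in I$. Each $Y_q$ depends only on $(t_a)_{a\in T_q}$, and $|Y_q|\le C$ by \eqref{eq:Da}. Changing $t_a$ therefore changes $Y$ by at most
\[
C\sum_{q:\,a\in T_q}|v_q|\le C\theta^{-8}\sum_q|v_q|\,|g_q|_a=C\theta^{-8}|h|_a .
\]
By the Efron--Stein inequality,
\begin{equation}\label{eq:step4}
\E_t(Y-\bar Y)^2\le C\theta^{-16}\sum_{a\in I}|h|_a^2\le C\theta .
\end{equation}

\emph{Step 5: the mean.} Fix $a\in S_q$ and all coordinates of $t$ other than $t_a$. Let $y$ be the value of $g_q(X)$ at $t_a=0$. Since $|D_ag_q-c_{q,a}|\le\Delta_{q,a}+C/m$, we have
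\[
\big|\Phi_q-\tau_{s_q}(y+\epsilon c_{q,a}t_a)/\epsilon\big|\le\rho R\,(\Delta_{q,a}+C/m).
\]
Multiplying the difference by $\psi'(t_a)$ and integrating by parts gives
\[
\Big|\E_{t_a}[\psi(t_a)D_aF_q]-c_{q,a}\,\E_{t_a}\big[\psi(t_a)\,\tau_{s_q}'(y+\epsilon c_{q,a}t_a)\big]\Big|\le K_0(\Delta_{q,a}+C/m).
\]
By \eqref{eq:psi}, the second expectation has magnitude at most one. If $\chi_q=0$, its magnitude is at most $C\sqrt\epsilon$, because $\psi$ has mean zero and the argument of $\tau_{s_q}'$ stays within $2C_1\epsilon$ of $g_q(x)$. These bounds are uniform in the other coordinates of $t$, so they survive the averages that define $\bar D_{q,a}$ and $\bar Y$. Thus
\begin{equation}\label{eq:step5}
|\bar Y|\le\sum_q|v_q|\sum_{a\in S_q}\big(\chi_q|c_{q,a}|+K_0\Delta_{q,a}\big)+\frac{C}{\theta m}+C\sqrt\epsilon .
\end{equation}

\emph{Step 6: conclusion.} Combining \eqref{eq:step2}--\eqref{eq:step5} gives
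\[
\E_t|Z|\le\sum_q|v_q|\sum_{a}\big(\chi_q|c_{q,a}|+K_0\Delta_{q,a}\big)+C\sqrt\theta+C\sqrt\epsilon .
\]
Average over $x$ and apply Lemma~\ref{lem:linear} to each $g_q\in\cT_{i-1}$. This yields $\E|Z|\le\gamma_{i-1}+K_0\Gamma_{i-1}+C\sqrt\theta+o(1)$. The choice of $K$ ensures that $\gamma_{i-1}+K_0\Gamma_{i-1}\le\sum_{l<i}K^{i-1-l}\gamma_l$. Together with \eqref{eq:step1}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $m\ge1$. Start from the probe $(\nu_0,e_0)$ on $\R$ in which $\nu_0$ is the point mass at $0$ and $e_0=1$. For $0\le j\le L-2$, obtain $(\nu_{j+1},e_{j+1})$ from $(\nu_j,e_j)$ by \eqref{eq:lift}. In doing so, take $\epsilon=\epsilon_{j+1}$ so small that the result is a probe and the $o(1)$ terms in Lemma~\ref{lem:step} are at most $m^{-1/36}$. Write $\gamma_i^{(j)}$ for the quantities of the $j$th probe. We have $\gamma_i^{(0)}\le\rho^i\le K^i$. Using $\sum_{l<i}\binom lj=\binom i{j+1}$, induction on $j$ gives
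\begin{equation}\label{eq:gamma}
\gamma_i^{(j)}\le r^{-j}K^{i-j}\binom ij+Cm^{-1/36},\qquad 0\le i\le i_* .
\end{equation}
Define $H_j$ by \eqref{eq:H} with these scales. Since $\sigma_{1/\epsilon}(\epsilon t)=\epsilon\sigma(t)$, induction and the choice of $t_0$ show that
\begin{equation}\label{eq:zero}
H_j(x+ze_j)=z\qquad\text{for all } x\in\operatorname{supp}\nu_j,\ z\in\R .
\end{equation}

\emph{The $\tau$-norm is large.} Suppose that $H_{L-1}\in N\cB_{L+k}^\tau$ for some $N>0$, and consider the last probe $(\nu,e)=(\nu_{L-1},e_{L-1})$. For a new parameter $\epsilon>0$, choose $g\in\cT_{i_*}$ within $\epsilon^2$ of $H_{L-1}/N$ on $\Omega$. If $\epsilon$ is small, then \eqref{eq:zero} implies that every $x\in\operatorname{supp}\nu$ satisfies
\[
|g(x)|\le\epsilon^2,\qquad g(x+\epsilon e)-g(x)\ge\epsilon/N-2\epsilon^2 .
\]
By Lemma~\ref{lem:linear}(b) with a single block, this increment is at most $\epsilon(|\partial_eg(x)|+\Delta_0^g(x))$. Taking expectations gives $1/N-2\epsilon\le\gamma_{i_*}(2\epsilon^2)+\Gamma_{i_*}+o(1)$. Letting $\epsilon\downarrow0$ and using \eqref{eq:gamma}, we obtain
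\begin{equation}\label{eq:taunorm}
\frac1N\le\sum_{l\le i_*}K^{i_*-l}\gamma_l^{(L-1)}\le r^{-(L-1)}K^k\binom{L+k}{L}+Cm^{-1/36}.
\end{equation}

\emph{The $\sigma$-norm is small.} We first show that $\cB_l^\sigma\subset c_l\cB_{l+1}^\sigma$ for constants $c_l$ that depend only on $\sigma$ and $l$. By admissibility, one of the positively homogeneous functions $\sigma_0$, $\sigma_\infty$ is nonzero. Call it $\phi$, and let $f\in\cB_l^\sigma$. If $\phi(1)\ne\phi(-1)$, apply \eqref{eq:layer} to
\[
f=\frac{\phi\circ f-\phi\circ(-f)}{\phi(1)-\phi(-1)} .
\]
Otherwise $\phi=c|\cdot|$ with $c\neq0$, and the constant function $1$ has $\cV_l^\sigma$ norm at most $|c|^{1-l}$. In this case apply \eqref{eq:layer} to $f=\frac12(|f+M|-|f-M|)$ with $M=2\rho_\sigma^{l-1}$.

It now follows from \eqref{eq:layer} and \eqref{eq:H} that $\|H_{L-1}\|_{\cV_L^\sigma}\le\prod_{l=1}^{L-1}(1+\eta c_l)$. Combine this with \eqref{eq:taunorm}, let $m\to\infty$, and then let $\eta\downarrow0$. Since $K$ does not depend on $\eta$, $L$ or $k$, this proves \eqref{eq:main}. For the final assertion, take $k=0$ and let $r\uparrow r(\sigma,\tau)$.
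\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

In the rest of the appendix, $\|\cdot\|_L$ denotes the $\cV_L^{\ReLU}$ norm. A constant $c$ has $\|c\|_L\le|c|$. Because the unit balls are closed and convex, the norm of an integral is at most the integral of the norms.

\begin{proof}
(i) Let $\beta_\pm:=\sigma'(\pm\infty)$. Checking the two signs of $t$ shows that
\[
(\beta_+-\beta_-)\,t_+=\frac{\beta_+\,\sigma_\infty(t)+\beta_-\,\sigma_\infty(-t)}{\beta_++\beta_-}.
\]
The right-hand side is a convex combination, so \eqref{eq:layer} gives $(\beta_+-\beta_-)\|f_+\|_{\cV_{L+1}^\sigma}\le\|f\|_{\cV_L^\sigma}$. The claim follows by induction.

(ii) Let $f\in\cB_L^\sigma$ and $M:=2\rho_\sigma^{L-1}$. For $|t|\le M$, the integrand in \eqref{eq:expand} is unchanged when $u$ is replaced by the nearest point of $[-M,M]$. Hence $\|\sigma_s\circ f\|_{L+1}\le\kappa_\sigma(\|f\|_L+2M)$. This gives $B^*_{L+1,\sigma}\le\kappa_\sigma(B^*_{L,\sigma}+4\rho_\sigma^{L-1})$. Iterating from $B^*_{1,\sigma}=1$ proves the claim.

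(iii) Let $n_L(f):=\|f\|_L$ for $L\ge2$, and let $n_1(f):=2\|f\|_{\cV_1^{\ReLU}}$. We have $\|f\|_{L+1}\le n_L(f)$. For $L=1$ this follows from $f=f_+-(-f)_+$. For $L\ge2$ it is the inclusion $\cB_L^{\ReLU}\subset\cB_{L+1}^{\ReLU}$ of \citet[Proposition 3.7]{nakhleh2026}. Let $N(f):=\max f_++\max(-f)_+$, which is a norm on $C(\Omega)$. We claim that
\begin{equation}\label{eq:potential}
n_{L+1}(\sigma_s\circ f)+2N(\sigma_s\circ f)\le\rho_\sigma\big(n_L(f)+2N(f)\big).
\end{equation}

Write $p:=\max(-f)_+$, $q:=\max f_+$, and $\beta:=\sigma_s'((-p)^-)\ge0$. Let $\mu$ be the restriction of $D^2\sigma_s$ to $[-p,q]$. Then $\mu\ge0$ and $\beta+\mu(\R)\le\rho_\sigma$, and
\[
\sigma_s(t)=\beta t+\int\big[(t-u)_+-(-u)_+\big]\,d\mu(u),\qquad -p\le t\le q .
\]
Consequently,
\begin{align*}
n_{L+1}(\sigma_s\circ f)&\le\rho_\sigma n_L(f)+2\int|u|\,d\mu(u),\\
N(\sigma_s\circ f)&=\sigma_s(q)-\sigma_s(-p)=\beta(p+q)+\int(q-u)\,d\mu(u)\le\rho_\sigma N(f)-\int(u+p)\,d\mu(u).
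\end{align*}
It therefore suffices to show that $\int(u+p-|u|)\,d\mu(u)\ge0$. On $[0,q]$ the integrand equals $p\ge0$. On $[-p,0)$ it equals $2u+p$, which is increasing and odd about the midpoint, while $\mu$ has a nondecreasing density. This proves \eqref{eq:potential}.

The sublevel sets of $n_L+2N$ are closed and absolutely convex, and $n_1+2N\le6$ on $\cB_1^\sigma$. By induction, $n_L+2N\le6\rho_\sigma^{L-1}$ on $\cB_L^\sigma$.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:table} and~\ref{th:dichotomy}}\label{app:table}

We first record two elementary bounds:
\begin{equation}\label{eq:lip}
A^*_{L,\sigma}\le\rho_\sigma^{L-1},\qquad B^*_{L,\sigma}\ge\max\{|\sigma'(-\infty)|,|\sigma'(\infty)|\}^{L-1}.
\end{equation}
The first holds because $(x_1)_+\in\cB_L^{\ReLU}$ has slope one. For the second, let $\beta$ be the maximum in \eqref{eq:lip}. One of the four maps $t\mapsto\pm\sigma_\infty(\pm t)$ equals $\beta t$ for $t\ge0$. Iterating it on $x_1$ gives a function in $\cB_L^\sigma$ with slope $\beta^{L-1}$, whereas every function in $\cB_L^{\ReLU}$ is $1$-Lipschitz.

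\begin{proof}[Proof of Theorem~\ref{th:table}]
In the first six rows of Table~\ref{tab:main}, we have $0\le\sigma'(-\infty)<\sigma'(\infty)$, and no jump of $\sigma'$ exceeds $\sigma'(\infty)-\sigma'(-\infty)$. For the SELU, this is the inequality $\lambda(\alpha-1)<\lambda$. Hence \eqref{eq:AB} and Proposition~\ref{prop:upper}(i) give $A^*_{L,\sigma}=\omega_\sigma^{L-1}$. In the last row, $\omega_\sigma=0$ and so $A^*_{L,\sigma}=0$.

For GELU, SiLU, Mish, SELU and the three sigmoids, $\sigma'(-\infty)=0$ and $\sigma'$ is not monotone, so $\rho_\sigma<\kappa_\sigma$. By \eqref{eq:AB} and Proposition~\ref{prop:upper}(ii),
\[
\kappa_\sigma^{L-1}\le B^*_{L,\sigma}\le\Big(1+\frac{4\kappa_\sigma}{\kappa_\sigma-\rho_\sigma}\Big)\kappa_\sigma^{L-1}.
\]
Leaky ReLU, ELU, CELU, centered softplus and the bent identity satisfy the hypotheses of Proposition~\ref{prop:upper}(iii), with $\rho_\sigma=\sigma'(\infty)$. Together with \eqref{eq:lip}, this gives $\rho_\sigma^{L-1}\le B^*_{L,\sigma}\le6\rho_\sigma^{L-1}$.

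For the absolute value, \eqref{eq:AB} and the identity $|t|=t_++(-t)_+$ give $B^*_{L,\sigma}=2^{L-1}$. We have $A^*_{L,\sigma}\le1$ by \eqref{eq:lip}. The bound $A^*_{L,\sigma}\ge2/3$ is the constant of \citet[proof of Lemma 2.7]{nakhleh2026} in our normalization.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dichotomy}]
Replacing $\sigma(t)$ by $\pm\sigma(\pm t)$ does not change the classes $\cB_L^\sigma$. In the first case we may therefore assume that $\sigma$ is convex with $\sigma'(-\infty)=0$, so that $\rho_\sigma=\kappa_\sigma=\sigma'(\infty)$. Parts (i) and (ii) of Proposition~\ref{prop:upper} then bound the distortion by $4L-3$.

Suppose instead that $\sigma'$ is not monotone. Then $D^2\sigma$ takes both signs, so $\omega_\sigma<\kappa_\sigma$. By \eqref{eq:AB}, the distortion is at least $(\kappa_\sigma/\omega_\sigma)^{L-1}$.

Finally, suppose that $\sigma'$ is monotone with nonzero limits $\beta_\pm$. Then $\omega_\sigma=\kappa_\sigma=|\beta_+-\beta_-|$, and this differs from $\rho_\sigma=\max|\beta_\pm|$. By \eqref{eq:AB} and \eqref{eq:lip}, the claim holds with $q=\max\{\kappa_\sigma,\rho_\sigma\}/\min\{\kappa_\sigma,\rho_\sigma\}>1$.
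\end{proof}

\subsection{Proof of Proposition~\ref{prop:double}}\label{app:double}

\begin{proof}
Let $f\in\cB_L^\sigma$ and $M:=2\rho_\sigma^{L-1}\le2J_\sigma^{L-1}$. The function $\sigma_s'\one_{[-M,M]}$ has total variation at most $2J_\sigma$ on $\R$. It is therefore an $L^1$ limit of step functions supported in $[-M,M]$ with variation at most $2J_\sigma$. Slicing such a step function horizontally writes it as $\sum_qv_q\one_{[a_q,b_q]}$ with $\sum_q|v_q|\le J_\sigma$. Hence, on $[-M,M]$, the function $\sigma_s$ is a uniform limit of combinations, of total weight at most $J_\sigma$, of the functions
\[
\int_0^t\one_{[a,b]}=c-\big(b-a-(t-a)_+\big)_+,\qquad -M\le a\le b\le M,
\]
where $c=(b-a-(-a)_+)_+\in[0,2M]$. The composition of each of these with $f$ has $\cV_{2L+1}^{\ReLU}$ norm at most $\|f\|_{2L-1}+5M$. Writing $\lambda_L:=\Lambda_{L,L-1}(\sigma,\ReLU)$, we obtain $\lambda_{L+1}\le J_\sigma(\lambda_L+10J_\sigma^{L-1})$ and $\lambda_1=1$. The claim follows by induction.
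\end{proof}

\end{document}
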